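# A minimum principle and jump conditions for Dirichlet boundary control of Navier-Stokes equations with drag constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lift maximization under a drag constraint for the steady Navier-Stokes equations in two and three dimensions. The Dirichlet controls lie in $L^2(\Gamma)$ and take values in a compact convex set $U$. John and Wachsmuth obtained a variational inequality at non-singular local solutions that satisfy a linearized Slater condition. We prove that every local solution satisfies a Pontryagin minimum principle in Fritz John form, with a Hamiltonian that is in general not convex. The principle is qualified under their hypotheses. It is also qualified for almost every viscosity if the boundary is smooth, $0\in\operatorname{int}U$, the drag bound is positive, and the uncontrolled boundary is at rest. If the boundary is smooth and $U$ allows both suction and blowing, we show that every jump of an optimal control obeys an explicit sign condition involving the adjoint wall shear. Finally, solutions exist if the control cost satisfies $\alpha\ge2$ and the drag bound is large. The constant 2 is sharp: for every $\alpha<2$ and every viscosity there is a planar problem, with $U$ a segment, that has no local solution, although the variational inequality has uncountably many.

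**Keywords.** Optimal control, Navier-Stokes, very weak solutions, drag constraint, Pontryagin principle, jump conditions, non-existence.

**AMS subject classifications.** Primary: 49K20, Secondary: 49J20, 76D55

## 1 Introduction

This article concerns the control of a steady flow by suction and blowing on a part $\Gamma_c$ of the surface $\Gamma_b$ of a body. The fluid fills a bounded domain $\Omega\subset\mathbb R^n$, $n=2,3$, with boundary $\Gamma$ and outer normal $\mathbf n$. Its velocity $y$ and pressure $p$ solve

$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma_c,\quad y=g\ \text{ on }\Gamma\setminus\Gamma_c. \tag{1.1}$$

The force on the body in the direction $e$ is

$$f_e=-\int_{\Gamma_b}(\nu\partial_{\mathbf n}y-p\mathbf n)\cdot e\,d\gamma. \tag{1.2}$$

Unit vectors $e_l$ and $e_d$ give the lift $f_l$ and the drag $f_d$. The task is to minimize $-f_l+\frac\alpha2\|u\|^2_{L^2}$ subject to $f_d\le D_0$, over controls with zero net flux and values in $U$.

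John and Wachsmuth [17] posed this problem for very weak solutions, see also [16]. Their Theorem 3.2 gives a variational inequality at a local solution that is non-singular and has a linearized Slater point. Their Theorem 5.1 gives a sufficient condition for optimality in an $L^\infty$-neighborhood. They proved existence only for a modified problem.

Let us recall related work. Dirichlet control in stronger norms is treated by Gunzburger, Hou and Svobodny [13] and by Hishida, Silvestre and Takahashi [14]. Non-singularity remains a common hypothesis, see Fuica and Otárola [10]. Problems with non-unique states were studied by Abergel and Casas [1]. Pontryagin principles are due to Wang [22] for stationary Navier-Stokes equations, and to Bonnans and Casas [4] and Casas, Raymond and Zidani [6] for semilinear equations with state constraints.

Our starting point is that (1.2), written for very weak solutions, contains the indefinite momentum flux $(u\cdot\mathbf n)(u\cdot e)$. A variational inequality does not detect this lack of convexity. We obtain the following results.

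1. Every local solution satisfies a minimum principle in Fritz John form (Theorem 3.3). Under the hypotheses of [17, Theorem 3.2] it is qualified and implies that theorem. For smooth $\Gamma$, $0\in\operatorname{int}U$, $g=0$ and $D_0>0$, both hypotheses can be dropped for almost every $\nu$ (Theorem 3.4).

2. Let $\Gamma$ be smooth and let $U$ allow fluxes of both signs. If an optimal control jumps by $w$ across an interface with conormal $m$, then the adjoint state $\lambda$ satisfies
$$(w\cdot\mathbf n)\big(3\,w\cdot\partial_{\mathbf n}\lambda-(w\cdot m)(m\cdot\partial_{\mathbf n}\lambda)\big)\ge0$$
at that point (Theorem 4.2).

3. Solutions exist if $\alpha\ge2$ and $D_0$ is large (Theorem 3.1). For every $\alpha<2$, $\nu>0$ and $D_0>0$ there is a planar example without local solutions (Theorem 5.3). Thus the existence question of [17, Section 3.1] has a negative answer in general. The example also shows that $L^\infty$ cannot be replaced by $L^2$ in [17, Theorem 5.1].

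The tools for the first item are known. They are Ekeland's principle with diffuse variations [6, 8, 19], calmness for almost every parameter [4, 7], and unique continuation [3, 9]. We know of no earlier version of the second and third items. Their closest relative is the separation of phases in the two-phase thin obstacle problem, proved by Allen, Lindgren and Petrosyan [2] with other methods. We do not settle existence when the drag constraint is active.

## 2 Preliminary results

### 2.1 Notation

The domain $\Omega$ is connected and of class $C^2$, and "smooth" means $C^\infty$. The components of $\Gamma$ are denoted by $\Gamma_j$. The set $\Gamma_b$ is a union of components, and $\Gamma_c\subset\Gamma_b$ is non-empty and relatively open. The field $g\in L^\infty(\Gamma)^n$ vanishes on $\Gamma_c$ and has zero flux through each $\Gamma_j$. The set $U\subset\mathbb R^n$ is compact and convex with $0\in U$, and $\alpha\ge0$. We put

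$$U_{ad}=\Big\{u\in L^2(\Gamma)^n:\ u\in U\text{ a.e. on }\Gamma_c,\ u=0\text{ elsewhere},\ \int_{\Gamma_j}u\cdot\mathbf n=0\ \ \forall j\Big\}.$$

Further, $X=L^4(\Omega)^n$, $Y=L^{2n/(n-1)}(\Omega)^n$, and

$$\tau(v,q)=\nu\partial_{\mathbf n}v-q\mathbf n,\qquad Dv=\nabla v+(\nabla v)^T.$$

### 2.2 Very weak formulation

We use the $L^r$-theory of the Stokes system, $1<r<\infty$, see [11, Chapter IV]. For $f\in L^r$ the problem
$$-\nu\Delta v+\nabla q=f,\qquad \operatorname{div}v=0,\qquad v|_\Gamma=0,\qquad \int_\Omega q=0$$
has a unique solution $(Tf,\Pi f)\in W^{2,r}\times W^{1,r}$, depending continuously on $f$. A right-hand side in $W^{-1,r}$ and boundary data in $W^{1-1/r,r}$ with zero total flux give a unique velocity in $W^{1,r}$.

For boundary data $a$ with zero total flux, define $Sa$ and $B(y,z)$ by duality:

$$\int_\Omega Sa\cdot f=-\int_\Gamma a\cdot\tau(Tf,\Pi f),\qquad \int_\Omega B(y,z)\cdot f=\int_\Omega(y\cdot\nabla)Tf\cdot z. \tag{2.1}$$

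The map $S:L^r(\Gamma)\to L^r(\Omega)$ is compact because the trace operator is compact. The map $B$ is continuous from $X\times X$ to $H^1_0$, which embeds compactly in $X$.

A field $y\in Y$ is a very weak solution of (1.1) in the sense of [17, Definition 2.1] exactly if

$$E(y,u):=y-S(u+g)-B(y,y)=0. \tag{2.2}$$

This follows by testing with $f=-\nu\Delta v+\nabla q$. Each $u\in U_{ad}$ has at least one such solution, see [20] and [17, Theorem 2.2].

**Lemma 2.1.** *If $u$ is bounded and $y\in Y$ solves (2.2), then $y\in L^r$ and $B(y,y)\in W^{1,r}_0$ for all $r<\infty$.*

*Proof.* The second claim follows from the first. For $n=2$ the first follows from $B(y,y)\in H^1_0$.

Let $n=3$ and $r\ge3$. Write $y=y^1+y^2$ with $y^1$ small in $L^3$ and $y^2$ bounded. By (2.1) and Sobolev's inequality, $B(y^2,y)\in L^r$ and $\|B(y^1,z)\|_{L^r}\le C_r\|y^1\|_{L^3}\|z\|_{L^r}$. We may thus assume that $B(y^1,\cdot)$ is a contraction on both $L^3$ and $L^r$. The equation $y-B(y^1,y)=S(u+g)+B(y^2,y)$ then gives $y\in L^r$. ∎

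For such $y$ and all solenoidal $\psi\in H^1_0$ we have

$$\nu\int_\Omega\nabla B(y,y):\nabla\psi=\int_\Omega(y\cdot\nabla)\psi\cdot y,\qquad\int_\Omega(y\cdot\nabla)\psi\cdot\psi=0. \tag{2.3}$$

### 2.3 Reformulation of the boundary integrals

Let $(\varphi_e,\pi_e)$ solve $-\nu\Delta\varphi_e+\nabla\pi_e=0$, $\operatorname{div}\varphi_e=0$, with $\varphi_e=e$ on $\Gamma_b$ and $\varphi_e=0$ on $\Gamma\setminus\Gamma_b$. This pair lies in $W^{2,r}\times W^{1,r}$ for all $r<\infty$. With $a=u+g$ we set

$$f_e(y,u)=\int_\Omega(y\cdot\nabla)\varphi_e\cdot y-\int_\Gamma\big(a\cdot\tau(\varphi_e,\pi_e)+(a\cdot\mathbf n)(a\cdot\varphi_e)\big).$$

On solutions of (2.2) this equals the extension [17, (2.10)] of (1.2), because $\int_\Omega\nu y\cdot\Delta\varphi_e=\int_\Gamma\pi_e\,a\cdot\mathbf n$.

Let $\theta\in L^{4/3}$ and $(\lambda,\pi)=(\varphi_e+T\theta,\pi_e+\Pi\theta)$. Then (2.1) gives, for every $y\in X$,

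$$-f_e(y,u)+\int_\Omega\theta\cdot E(y,u)=\int_\Omega\Big(\theta\cdot y-\tfrac12y\cdot(D\lambda)y\Big)+\int_\Gamma\big(a\cdot\tau(\lambda,\pi)+(a\cdot\mathbf n)(a\cdot\lambda)\big). \tag{2.4}$$

### 2.4 Layer potentials

In this subsection $\Gamma$ is smooth. With $c_2=2/\pi$ and $c_3=3/(2\pi)$, let

$$K(z,\mathbf n)=-c_n\frac{(z\cdot\mathbf n)\,z\otimes z}{|z|^{n+2}},\qquad Pk(z)=\int_\Gamma K(z-x,\mathbf n(x))k(x)\,d\gamma(x),\quad z\in\Omega.$$

This is twice the hydrodynamic double layer potential. Let $Nk(z)$ denote the same integral for $z\in\Gamma$. We use the following classical facts, see [18, Chapter 3], [15], and [21, Chapter 13].

- For smooth $k$, the field $Pk$ is a Stokes velocity, smooth in $\bar\Omega$, with boundary value $k+Nk$. Moreover $\|Pk\|_{L^\infty}\le C\|k\|_{L^\infty}$ for all bounded $k$.
- The kernel of $N$ is $O(|z-x|^{2-n})$, and it is smooth if $n=2$.
- $N$ and $N^*$ are pseudodifferential operators of order $-1$. They map $L^r$ to $W^{1,r}$ for $1<r<\infty$, and $C^\gamma$ to $C^{1,\gamma}$ for $0<\gamma<1$.

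**Lemma 2.2.** *(i) Let $y$ solve (2.2) with bounded $a=u+g$. Then $y$ is bounded, and $y-Pa$ lies in $W^{1,r}(\Omega)$ for all $r<\infty$ and has boundary value $-Na$.*

*(ii) For $f\in L^\infty(\Omega)^n$,*
$$\tau(Tf,\Pi f)(x)=\tau_1(x)-\int_\Omega K(z-x,\mathbf n(x))f(z)\,dz,$$
*where $\tau_1\in C^1(\Gamma)$, and $\tau_1$ is smooth if $n=2$.*

*Proof.* Green's formula gives $Pk=S(k+Nk)$ for smooth $k$, and by density for bounded $k$. Hence $y-Pa=B(y,y)-S(Na)$, which proves (i).

Put $\tilde\tau=\tau(Tf,\Pi f)$, which is Hölder continuous. By (2.1), $\int_\Gamma\tilde\tau\cdot(k+Nk)=-\int_\Omega f\cdot Pk$ for all smooth $k$. This is (ii) with $\tau_1=-N^*\tilde\tau$. ∎

## 3 The optimal control problem

Problem **(P)** is to minimize

$$J(y,u)=-f_l(y,u)+\frac\alpha2\|u\|_{L^2(\Gamma)}^2$$

subject to $E(y,u)=0$, $u\in U_{ad}$ and $f_d(y,u)\le D_0$. As in [17, Definition 2.5], a *local solution* is an admissible pair that is optimal in a neighborhood in $Y\times L^2(\Gamma)^n$. By Lemma 2.1, it is then also locally optimal in $X\times L^2(\Gamma)^n$.

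### 3.1 Existence of solutions

**Theorem 3.1.** *The solutions of (2.2) with $u\in U_{ad}$ form a bounded set in $X$. In particular, the supremum $D_*$ of their drags is finite. If $\alpha\ge2$ and $D_0\ge D_*$, then (P) has a global solution.*

*Proof.* We use the splitting of [20]. Let $\varepsilon>0$. The set $S(U_{ad}+g)$ is relatively compact in $X$. Hence there are finitely many $a_i\in C^1(\Gamma)^n$, with zero flux through each $\Gamma_j$, such that for every $u\in U_{ad}$ one of the fields $y_0=S(u+g-a_i)$ has $\|y_0\|_X\le\varepsilon$.

By Hopf's lemma [12, Lemma IV.2.3], $a_i$ has a solenoidal extension $A_i\in H^1$ with $|\int(v\cdot\nabla)v\cdot A_i|\le\varepsilon\|\nabla v\|_{L^2}^2$ for all solenoidal $v\in H_0^1$. For $v=y-y_0-A_i\in H^1_0$, (2.3) gives

$$\nu\|\nabla v\|_{L^2}^2=\int_\Omega(y\cdot\nabla)v\cdot(y_0+A_i)-\nu\int_\Omega\nabla A_i:\nabla v\le C\varepsilon\|\nabla v\|_{L^2}^2+C_\varepsilon\|\nabla v\|_{L^2}.$$

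A small $\varepsilon$ yields the bound.

By compactness of $S$ and $B$, a minimizing sequence has a subsequence with $u_k\rightharpoonup u$ and $y_k\to y$ in $X$, and the limit solves (2.2). It is admissible since $D_0\ge D_*$. The Hessian of $v\mapsto\frac\alpha2|v|^2+(v\cdot\mathbf n)(v\cdot e_l)$ has least eigenvalue $\alpha+e_l\cdot\mathbf n-1\ge0$. So $J$ is lower semicontinuous along the subsequence. ∎

### 3.2 First order necessary optimality conditions

A *multiplier* at an admissible pair $(\bar y,\bar u)$ consists of numbers $\xi_0,\xi\ge0$ and a pair $(\lambda,\pi)$, lying in $W^{2,r}\times W^{1,r}$ for all $r<\infty$, such that $(\xi_0,\xi,\lambda)\neq0$ and the following three conditions hold. With $e=\xi_0e_l-\xi e_d$, they are the adjoint equation

$$-\nu\Delta\lambda-(D\lambda)\bar y+\nabla\pi=0,\quad\operatorname{div}\lambda=0,\qquad\lambda=e\text{ on }\Gamma_b,\quad\lambda=0\text{ on }\Gamma\setminus\Gamma_b, \tag{3.1a}$$

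the complementarity condition

$$\xi\,(f_d(\bar y,\bar u)-D_0)=0, \tag{3.1b}$$

and the minimum condition

$$\int_{\Gamma_c}H(x,\bar u)\le\int_{\Gamma_c}H(x,u)\qquad\forall u\in U_{ad}. \tag{3.1c}$$

Here the Hamiltonian is

$$H(x,v)=\frac{\xi_0\alpha}2|v|^2+(v\cdot\mathbf n(x))(v\cdot e)+v\cdot\tau(x),\qquad\tau=\tau(\lambda,\pi).$$

The multiplier is *qualified* if $\xi_0>0$, and we then normalize $\xi_0=1$.

Since $U_{ad}$ is convex, (3.1c) implies

$$\int_{\Gamma_c}\partial_vH(x,\bar u)\cdot(u-\bar u)\ge0\qquad\forall u\in U_{ad}. \tag{3.2}$$

For $\xi_0=1$ this is the variational inequality of [17, Theorems 3.2 and 3.3], where the adjoint state is $\varphi_e-\lambda$.

The next lemma contains a parameter $s$ that is needed only in Section 3.3. For $R>0$ and $s_0\ge0$ let

$$\mathcal M=\{(y,u,s)\in X\times U_{ad}\times[0,s_0]:\ \|y-\bar y\|_X\le R,\ \|u-\bar u\|_{L^1}\le R\}.$$

This set is complete in the norm of $X\times L^1\times\mathbb R$. All $L^r$-topologies with $r<\infty$ agree on $U_{ad}$.

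**Lemma 3.2.** *Let $(\bar y,\bar u)$ be admissible, $C_0\ge0$, and let $d$ be a $C^1$ function with $d(0)=D_0$. Define on $\mathcal M$*
$$G_0=J(y,(1+s)u)+C_0s-J(\bar y,\bar u),\quad G_1=f_d(y,(1+s)u)-d(s),\quad G_2=E(y,(1+s)u).$$
*Suppose that $G_0\ge0$ wherever $G_1\le0$ and $G_2=0$. Then there is a multiplier at $(\bar y,\bar u)$. If $s_0>0$, it can be chosen such that*
$$\xi_0C_0-\xi d'(0)+\int_{\Gamma_c}\partial_vH(x,\bar u)\cdot\bar u\ge0. \tag{3.3}$$

*Proof.* Put $G=(G_0,G_1,G_2)$ and
$$\Psi_\varepsilon(G)=\big((G_0+\varepsilon^2)_+^2+(G_1)_+^2+\|G_2\|_X^2\big)^{1/2}.$$
The function $\Psi_\varepsilon\circ G$ is continuous and positive on $\mathcal M$, and equals $\varepsilon^2$ at $(\bar y,\bar u,0)$. Ekeland's principle [8] gives a point $m_\varepsilon=(y_\varepsilon,u_\varepsilon,s_\varepsilon)$, within distance $\varepsilon$ of $(\bar y,\bar u,0)$, that minimizes $\Psi_\varepsilon\circ G+\varepsilon\operatorname{dist}(\cdot,m_\varepsilon)$.

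The function $\Psi_\varepsilon$ is Fréchet differentiable at $G(m_\varepsilon)$. Its derivative $(\xi_{0,\varepsilon},\xi_\varepsilon,\theta_\varepsilon)$ satisfies

$$\xi_{0,\varepsilon},\xi_\varepsilon\ge0,\qquad\xi_{0,\varepsilon}^2+\xi_\varepsilon^2+\|\theta_\varepsilon\|_{L^{4/3}}^2=1. \tag{3.4}$$

Define $e_\varepsilon$, $\lambda_\varepsilon=\varphi_{e_\varepsilon}+T\theta_\varepsilon$, $\pi_\varepsilon$ and $H_\varepsilon$ from these data. Varying $y$ and using (2.4), we obtain for small $\varepsilon$

$$\|\theta_\varepsilon-(D\lambda_\varepsilon)y_\varepsilon\|_{L^{4/3}}\le\varepsilon. \tag{3.5}$$

Next let $u\in U_{ad}$ and $\rho\in(0,1)$. Divide $\Gamma_c$ into finitely many pieces of diameter less than $1/k$, each contained in one $\Gamma_j$. By Lyapunov's convexity theorem, each piece has a subset that carries the fraction $\rho$ of both measures $d\gamma$ and $(u-u_\varepsilon)\cdot\mathbf n\,d\gamma$. Let $\chi_k$ be the characteristic function of the union of these subsets. Then

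$$u^k=u_\varepsilon+\chi_k(u-u_\varepsilon)\in U_{ad},\qquad\|u^k-u_\varepsilon\|_{L^1}\le C\rho,\qquad\chi_k\overset{*}{\rightharpoonup}\rho\ \text{ in }L^\infty(\Gamma_c).$$

The control enters $G$ only through integral functionals and the compact operator $S$. Hence

$$G(y_\varepsilon,u^k,s_\varepsilon)\to(1-\rho)G(m_\varepsilon)+\rho\,G(y_\varepsilon,u,s_\varepsilon)\quad\text{strongly as }k\to\infty.$$

For small $\varepsilon$ and $\rho$, the points $(y_\varepsilon,u^k,s_\varepsilon)$ lie in $\mathcal M$. We compare them with $m_\varepsilon$, let $k\to\infty$, divide by $\rho$, and let $\rho\to0$. By (2.4) this gives

$$\int_{\Gamma_c}\big(H_\varepsilon(x,(1+s_\varepsilon)u)-H_\varepsilon(x,(1+s_\varepsilon)u_\varepsilon)\big)\ge-C\varepsilon. \tag{3.6}$$

If $s_0>\varepsilon$, we may also increase $s$, which gives

$$\xi_{0,\varepsilon}C_0-\xi_\varepsilon d'(s_\varepsilon)+\int_{\Gamma_c}\partial_vH_\varepsilon(x,(1+s_\varepsilon)u_\varepsilon)\cdot u_\varepsilon\ge-\varepsilon. \tag{3.7}$$

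The fields $\lambda_\varepsilon$ are bounded in $W^{2,4/3}$, which embeds compactly in $H^1$. Along a subsequence, the two numbers in (3.4) converge and $(D\lambda_\varepsilon)y_\varepsilon$ converges in $L^{4/3}$. By (3.5), $\theta_\varepsilon\to\theta=(D\lambda)\bar y$ strongly. Thus (3.4) holds in the limit, so $(\xi_0,\xi,\lambda)\ne0$, and (3.1a) holds.

The tractions converge in $L^{4/3}(\Gamma)$, so (3.6) and (3.7) give (3.1c) and (3.3). If $f_d(\bar y,\bar u)<D_0$, then $\xi_\varepsilon=0$ for small $\varepsilon$, which proves (3.1b).

Finally, $\bar y$ lies in every $L^r$ with $r<\infty$. Stokes regularity therefore gives $(\lambda,\pi)\in W^{2,r}\times W^{1,r}$ first for $r<2$, then for $r<6$, and then for all $r<\infty$. ∎

Call $(\bar y,\bar u)$ *non-singular* if $E_y(\bar y,\bar u)$ is invertible on $X$. By the Fredholm alternative, this follows from [17, Definition 2.6]. The *linearized Slater condition* asks for $\tilde u\in U_{ad}$ and $z\in X$ with

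$$E'(\bar y,\bar u)(z,\tilde u-\bar u)=0,\qquad f_d(\bar y,\bar u)+f_d'(\bar y,\bar u)(z,\tilde u-\bar u)<D_0.$$

For pointwise statements we use the following condition, which holds for instance if $0\in\operatorname{int}U$.

**(F)** On each non-empty set $\Gamma_c\cap\Gamma_j$ there are measurable $U$-valued fields with positive flux and with negative flux.

**Theorem 3.3.** *Let $(\bar y,\bar u)$ be a local solution of (P).*

*(i) There is a multiplier at $(\bar y,\bar u)$.*

*(ii) If the pair is non-singular and satisfies the linearized Slater condition, every multiplier is qualified.*

*(iii) If (F) holds, then for every multiplier there are $\eta_j\in\mathbb R$ such that, for a.e. $x\in\Gamma_c\cap\Gamma_j$,*
$$\bar u(x)\ \text{ minimizes }\ v\mapsto H(x,v)+\eta_j\,v\cdot\mathbf n(x)\ \text{ over }U. \tag{3.8}$$

*Proof.* Part (i) is Lemma 3.2 with $s_0=0$.

For (ii), put $\theta=(D\lambda)\bar y$. Differentiating (2.4) at $(\bar y,\bar u)$ gives

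$$\xi_0J'(z,h)+\xi f_d'(z,h)+\int_\Omega\theta\cdot E'(z,h)=\int_{\Gamma_c}\partial_vH(x,\bar u)\cdot h.$$

Suppose $\xi_0=0$. If $\xi=0$, then $h=0$ shows that $\theta$ annihilates the range of $E_y$. So $\theta=0$ and $\lambda=0$, which is excluded. If $\xi>0$, the drag constraint is active. The Slater direction then makes the left side negative, contrary to (3.2).

For (iii), consider the points $(\int u\cdot\mathbf n,\int H(x,u))\in\mathbb R^2$, with integrals over $\Gamma_c\cap\Gamma_j$ and $u$ measurable and $U$-valued. They form a convex set by Lyapunov's theorem. By (3.1c), $\bar u$ gives the lowest point with first coordinate $0$. By (F), a supporting line at this point is not vertical. Hence, for some $\eta_j$, the control $\bar u$ minimizes $\int(H(x,u)+\eta_ju\cdot\mathbf n)$ without the flux constraint. Replacing $\bar u$ on arbitrary measurable sets by the elements of a countable dense subset of $U$ gives (3.8). ∎

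### 3.3 Qualified multipliers without constraint qualification

**Theorem 3.4.** *Let $\Gamma$ be smooth and $0\in\operatorname{int}U$.*

*(i) Let $b\in C^1(0,\infty)$ with $b'>0$, and let $(P_r)$ be problem (P) with $rU$ and $b(r)$ in place of $U$ and $D_0$. For almost every $r>0$, every local solution of $(P_r)$ has a qualified multiplier.*

*(ii) Let $g=0$ and $D_0>0$. For almost every $\nu>0$, every local solution of (P) has a qualified multiplier.*

*Proof.* (i) Let $(W_k)$ be a countable base of open balls in $X\times L^2(\Gamma)^n$. Let $V_k(r)>-\infty$ be the infimum of $J$ over the pairs in $W_k$ that are admissible for $(P_r)$. Each $V_k$ is non-increasing. So for $r$ outside a null set, every $V_k$ that is finite at $r$ is differentiable at $r$.

Fix such an $r$ and a local solution $(\bar y,\bar u)$. Some $W_k$ contains it and satisfies $V_k(r)=J(\bar y,\bar u)$. There is $C_0\ge0$ with $V_k((1+s)r)\ge V_k(r)-C_0s$ for small $s\ge0$. Lemma 3.2 therefore applies with small $R,s_0>0$ and $d(s)=b((1+s)r)$.

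Suppose that the resulting multiplier has $\xi_0=0$. The integral in (3.3) is non-positive, by (3.2) with $u=0$. Since $d'(0)>0$, we get $\xi=0$, and the integral vanishes. Thus $e=0$, $H=v\cdot\tau$, and $\int\tau\cdot u\ge0$ for all $u\in U_{ad}$.

As $0\in\operatorname{int}U$, the traction $\tau$ is a constant multiple of $\mathbf n$ on each non-empty $\Gamma_c\cap\Gamma_j$. After adding a constant to $\pi$, it vanishes on one of these sets. The vector $\partial_{\mathbf n}\lambda$ is tangential, because $\lambda|_\Gamma=0$ and $\operatorname{div}\lambda=0$. So $\partial_{\mathbf n}\lambda=0$ and $\pi=0$ on that set. Extend $(\lambda,\pi)$ by zero to the union of $\Omega$ and a small ball centered there. The extension lies in $H^2\times H^1$ and satisfies $|\nu\Delta\lambda-\nabla\pi|\le C|\nabla\lambda|$, since $\bar y$ is bounded.

We use the following consequence of [3, Theorem 2.2]. Let $\mathcal O$ be a ball and $\omega\Subset\mathcal O$ a non-empty open set. There are $C$ and a $C^2$ function $\psi$, equal to a constant $c_0$ on $\partial\mathcal O$ and larger than $c_0$ in $\mathcal O$, such that

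$$\int_{\mathcal O}|\nabla v|^2e^{2se^{\gamma\psi}}\le\frac C{\gamma^2}\int_{\mathcal O}\big(|\nabla\operatorname{div}v|^2+|\nabla q-\Delta v|^2\big)e^{2se^{\gamma\psi}}$$

for all large $\gamma,s$ and all $(v,q)\in H_0^2\times H^1_0$ with $v=0$ in $\omega$.

Let $\mathcal O$ lie in the extended domain, with $\lambda=0$ in $\omega$. Apply the estimate to $\chi\cdot(\lambda,\pi/\nu)$, where the cutoff $\chi$ equals 1 on $\{\psi\ge c_0+\varepsilon\}$. For a fixed large $\gamma$, the contribution of this set to the right side is absorbed. Letting $s\to\infty$ and then $\varepsilon\to0$ shows $\lambda=0$ in $\mathcal O$. By connectedness $\lambda=0$ in $\Omega$, a contradiction.

(ii) The substitution $(y,u,\lambda,\pi)\mapsto(y/\nu,u/\nu,\lambda,\pi/\nu)$ changes the viscosity to 1 and divides $J$, $f_d$ and $H$ by $\nu^2$. Apply (i) with $r=1/\nu$ and $b(r)=r^2D_0$. ∎

## 4 Structure of optimal controls

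In this section $(\bar y,\bar u)$ is an admissible pair with a multiplier satisfying (3.8). Under (F), this covers every local solution.

### 4.1 Saturation and continuity

The Hessian of $H(x,\cdot)$ and its least eigenvalue are

$$A(x)=\xi_0\alpha I+\mathbf n\otimes e+e\otimes\mathbf n,\qquad\mu(x)=\xi_0\alpha+e\cdot\mathbf n(x)-|e|.$$

**Corollary 4.1.** *We have $\bar u(x)\in\partial U$ a.e. on $\{\mu<0\}$. On $\{\mu>0\}$, the control is locally Hölder continuous with every exponent less than 1.*

*Proof.* A quadratic function whose Hessian has a negative eigenvalue has no interior minimum.

Where $\mu>0$, the function in (3.8) exceeds its minimum by at least $\frac{\mu(x)}2|v-\bar u(x)|^2$. Use this at two nearby points $x,x'$, with the control values exchanged, and add. This gives $|\bar u(x)-\bar u(x')|\le C(|x-x'|+|\tau(x)-\tau(x')|)$ locally. ∎

Suppose $\xi_0=1$ and $e_l\perp e_d$, so that $|e|\ge1$. For the value $\alpha=10^{-3}$ used in [17, Section 6], the control is then saturated wherever the angle between $\mathbf n$ and $e$ exceeds $2.6^\circ$.

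Without any convexity, the same exchange of control values gives, for almost all $x,x'\in\Gamma_c\cap\Gamma_j$,

$$(\tau(x)-\tau(x'))\cdot(\bar u(x)-\bar u(x'))\le C|\mathbf n(x)-\mathbf n(x')|. \tag{4.1}$$

### 4.2 Jump conditions

We call $x_0\in\Gamma_c$ a *jump point* if there are a unit tangent vector $m$ at $x_0$ and values $v^+\ne v^-$ such that

$$r^{1-n}\int_{\Gamma\cap B_r(x_0)\cap\{\pm(x-x_0)\cdot m>0\}}|\bar u-v^\pm|\,d\gamma\to0\quad\text{as }r\to0.$$

**Theorem 4.2.** *Let $\Gamma$ be smooth and let $x_0$ be a jump point. Then $w=v^+-v^-$ satisfies, at $x_0$,*

$$\xi_0\alpha|w|^2+2(w\cdot\mathbf n)(w\cdot e)\le0, \tag{4.2}$$

$$(w\cdot\mathbf n)\big(3\,w\cdot\partial_{\mathbf n}\lambda-(w\cdot m)(m\cdot\partial_{\mathbf n}\lambda)\big)\ge0. \tag{4.3}$$

*For $n=2$, (4.3) reads $(w\cdot\mathbf n)(w\cdot\partial_{\mathbf n}\lambda)\ge0$.*

Inequality (4.2) is a corner condition of Weierstrass-Erdmann type. Inequality (4.3) comes from the coupling of the state and adjoint equations. A jump creates a term of size $r\log(1/r)$ in the adjoint traction, and (4.1) restricts its sign.

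*Proof.* By continuity of $H$, both $v^+$ and $v^-$ minimize the function in (3.8) at $x_0$. Comparison with their midpoint gives $Aw\cdot w\le0$, which is (4.2).

Choose coordinates with $x_0=0$ and $\mathbf n(0)=-\mathbf e_n$, and put $K_0=K(\cdot,\mathbf n(0))$. This kernel is homogeneous of degree $1-n$. Since $\lambda$ is solenoidal and constant on $\Gamma_b$, the vector $\beta=-\partial_{\mathbf n}\lambda(0)$ is tangential, and

$$M_0:=D\lambda(0)=\beta\otimes\mathbf e_n+\mathbf e_n\otimes\beta.$$

*Step 1: blow-up of the state.* Let $u_0(x')=v^\pm$ for $\pm x'\cdot m>0$ on the tangent plane, and

$$Y_0(z)=\int_{\mathbb R^{n-1}}K_0(z-x')u_0(x')\,dx',\qquad z_n>0.$$

The field $Y_0$ is bounded and homogeneous of degree zero. We claim that $\bar y(\rho z)\to Y_0(z)$ as $\rho\to0$.

Let $a=\bar u+g$, and split the integral $Pa(\rho z)$ at $|x|=R\rho$, where $R>2|z|$. By rescaling and the definition of a jump point, the inner part tends to $\int_{|x'|<R}K_0(z-x')u_0\,dx'$. In the outer part,

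$$|K(\rho z-x,\mathbf n(x))-K(-x,\mathbf n(x))|\le C\rho|z||x|^{-n},$$

and the integral of this bound is at most $C|z|/R$. Letting $\rho\to0$ and then $R\to\infty$ gives $Pa(\rho z)\to Y_0(z)+Na(0)$. The claim follows from Lemma 2.2(i).

*Step 2: expansion of the traction.* Put $f=(D\lambda)\bar y\in L^\infty$, so that $\lambda=\varphi_e+Tf$. Let $x\in\Gamma$ with $|x|\le r$. In Lemma 2.2(ii), replacing $\mathbf n(x)$ by $\mathbf n(0)$ causes an error $O(r)$. The integral over $B_{2r}$ is $O(r)$. Outside $B_{2r}$,

$$K_0(z-x)=K_0(z)-(x\cdot\nabla)K_0(z)+O(r^2|z|^{-n-1}).$$

Therefore

$$\tau(x)-\tau(0)=L_rx+O(r),\qquad L_rx=\int_{\Omega\setminus B_{2r}}(x\cdot\nabla)K_0(z)\,f(z)\,dz. \tag{4.4}$$

For fixed $x\in\mathbb R^n$ define

$$Lx=\int_{\{|z|=1,\ z_n>0\}}(x\cdot\nabla)K_0\,M_0Y_0\,dS.$$

By Step 1 and dominated convergence, the contribution of the shell $\rho<|z|<2\rho$ to the integral in (4.4) tends to $(\log2)Lx$ as $\rho\to0$. Summation over dyadic shells gives $L_r/\log(1/r)\to L$.

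By the definition of a jump point, there are points $x_r^\pm\in\Gamma_c$ at which (3.8) holds, with $x_r^\pm/r\to\pm m/2$ and $\bar u(x_r^\pm)\to v^\pm$. Insert them in (4.1), divide by $r\log(1/r)$, and use (4.4). This yields

$$w\cdot Lm\le0. \tag{4.5}$$

*Step 3: computation of $w\cdot Lm$.* The integrand of $Lm$ is homogeneous of degree $-n$. Central projection turns its integral over the hemisphere into its integral over the plane $z_n=1$. On this plane, $Y_0$ depends only on $s=z\cdot m$, and

$$\partial_mY_0=k(s):=\int_{\{z\cdot m=s,\ z_n=1\}}K_0(z)w.$$

For $n=2$ the last integral means evaluation at one point. Since $K_0$ is symmetric, integration by parts gives

$$w\cdot Lm=\int_{z_n=1}\partial_m(K_0w)\cdot M_0Y_0=-\int_{\mathbb R}k\cdot M_0k\,ds.$$

Use the subscripts $m$, $n$ and $\perp$ for the components along $m$, along $\mathbf e_n$, and along the remaining direction, which is absent for $n=2$. Direct integration gives

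$$(k_m,k_n)=\frac2\pi\,\frac{sw_m+w_n}{(1+s^2)^2}\,(s,1),\qquad k_\perp=\frac{w_\perp}{\pi(1+s^2)}.$$

From $\int s^2(1+s^2)^{-4}ds=\pi/16$ and $\int(1+s^2)^{-3}ds=3\pi/8$ we obtain

$$\int k_mk_n\,ds=\frac{w_mw_n}{2\pi},\qquad\int k_\perp k_n\,ds=\frac{3w_\perp w_n}{4\pi}.$$

As $k\cdot M_0k=2k_n\,\beta\cdot k$, it follows that

$$w\cdot Lm=-\frac{w_n}{2\pi}\,(2\beta_mw_m+3\beta_\perp w_\perp).$$

Since $w_n=-w\cdot\mathbf n$ and $\beta=-\partial_{\mathbf n}\lambda$, inequality (4.5) is (4.3). ∎

## 5 A problem without local solutions

From now on $n=2$, $\Gamma$ is smooth, and $g=0$. The control boundary is a straight slot $\Gamma_c=I\times\{0\}$, where $I$ is an open interval and $\mathbf n=(0,-1)$ on $\Gamma_c$. We take $U=[-1,1]w$ with $|w|=1$ and $w_2\ne0$. Then (F) holds, and the controls are $u=hw$ with $|h|\le1$ and $\int_Ih=0$.

### 5.1 Regularity under the opposite sign

A two-valued control need not have any jump point. We therefore need a stronger conclusion than Theorem 4.2 in the case where (4.3) fails.

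**Theorem 5.1.** *Let an admissible pair $(\bar y,hw)$ have a multiplier satisfying (3.8). Then $h$ belongs to $H^{1/2}$ near every point of $\Gamma_c$ at which $w_1w_2\,\partial_2\lambda_1<0$.*

*Proof.* Let the point be the origin. Put $M=D\lambda$ and $\Sigma=\mathbb R\times(0,1)$. For a scalar function $k$ on the line, write $Pk$ for the convolution of $kw$ with $K(\cdot,\mathbf n)$. For $k$ supported in $\bar I$, this agrees with the potential of Section 2.4.

*Step 1: Fourier estimates.* At height $t>0$, the operator $P$ has the symbol

$$p(\kappa,t)=e^{-|\kappa|t}\big((1-|\kappa|t)w_1-i\kappa tw_2,\ (1+|\kappa|t)w_2-i\kappa tw_1\big).$$

With $\langle\kappa\rangle=(1+\kappa^2)^{1/2}$, we have

$$\|p(\kappa,\cdot)\|_{L^2(0,1)}\le C\langle\kappa\rangle^{-1/2},\quad\|\partial_\kappa p(\kappa,\cdot)\|_{L^2(0,1)}\le C\langle\kappa\rangle^{-3/2},\quad\operatorname{Re}(p_1\bar p_2)=w_1w_2e^{-2|\kappa|t}.$$

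Also $z\cdot M(0)z=2\,\partial_2\lambda_1(0)z_1z_2$. Plancherel's theorem and the sign assumption give $c_1,c_2>0$ with

$$\|Pk\|_{L^2(\Sigma)}^2\le c_2\|k\|_{H^{-1/2}}^2,\qquad-\int_\Sigma Pk\cdot M(0)Pk\ge c_1\|k\|_{H^{-1/2}}^2. \tag{5.1}$$

Choose $\delta<1/3$ such that $(-3\delta,3\delta)\subset I$, the square $(-3\delta,3\delta)^2$ meets $\Omega$ exactly in its upper half, and $|M-M(0)|\le c_1/(2c_2)$ there. Let $0\le\chi\le1$ be a smooth cutoff supported in this square and equal to 1 on $(-2\delta,2\delta)^2$. Let $\zeta\in C_c^\infty(-\delta,\delta)$ equal 1 near $0$.

Consider the commutator $Qk=P(\zeta k)-\zeta Pk$. In Fourier variables its kernel is a constant multiple of $(p(\kappa,t)-p(\kappa',t))\hat\zeta(\kappa-\kappa')$. By Peetre's inequality,

$$\|p(\kappa,\cdot)-p(\kappa',\cdot)\|_{L^2(0,1)}\le C\langle\kappa-\kappa'\rangle^{5/2}\langle\kappa'\rangle^{-3/2}.$$

The inequalities of Minkowski and Young now give

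$$\|Qk\|_{L^2(\Sigma)}\le C\|k\|_{H^{-3/2}},\qquad\|\partial_1Qk\|_{L^2(\Sigma)}\le C\|k\|_{H^{-1/2}}. \tag{5.2}$$

*Step 2: difference quotients.* Let $\partial^s$ be the difference quotient in $x_1$ with step $s$, where $0<s<\delta/2$. Extend $h$ by zero, and set

$$d=\partial^sh,\qquad k=-\partial^{-s}(\zeta^2d),\qquad Z=P(\zeta d),\qquad b=\|\zeta d\|_{H^{-1/2}}.$$

All constants below are independent of $s$. We have $\|d\|_{H^{-1}}+\|k\|_{H^{-2}}\le C$.

Put $\sigma=w\cdot\tau$. The normal is constant on the slot, so (4.1) gives

$$\int\sigma k=\int\zeta^2\,\partial^s\sigma\,\partial^sh\le0.$$

Insert Lemma 2.2(ii) with $f=M\bar y$. The smooth part of $\tau$ contributes $O(1)$. On the support of $1-\chi$ we have $|Pk|\le C\|k\|_{H^{-2}}$, because this set has positive distance from the support of $k$. Since $P$ commutes with translations,

$$0\ge-\int_\Sigma\partial^s(\chi M\bar y)\cdot P(\zeta^2d)-C. \tag{5.3}$$

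By Lemma 2.2(i), $Ph$ is bounded and $\bar y-Ph\in W^{1,r}$ for all $r<\infty$. Also $M\in W^{1,r}$. Hence $\partial^s(\chi M\bar y)-\chi M\,Pd$ is bounded in $L^2(\Sigma)$.

Next, $P(\zeta^2d)=\zeta Z+Q(\zeta d)$, and its $L^2(\Sigma)$-norm is at most $Cb$. By (5.2),

$$\Big|\int_\Sigma\chi M\,Pd\cdot Q(\zeta d)\Big|=\Big|\int_\Sigma Ph\cdot\partial^{-s}\big(\chi M\,Q(\zeta d)\big)\Big|\le Cb.$$

Finally, $\zeta Pd=Z-Qd$ with $\|Qd\|_{L^2(\Sigma)}\le C$. Thus (5.3) becomes

$$-\int_\Sigma\chi\,Z\cdot MZ\le C(1+b).$$

*Step 3: coercivity.* Outside $(-2\delta,2\delta)^2$, the kernel representation gives $|Z(z)|\le C(1+|z|)^{-1}\|\zeta d\|_{H^{-1}}$. So $\int_\Sigma(1-\chi)|Z|^2\le C$. By (5.1) and the choice of $\delta$,

$$\tfrac12c_1b^2\le C(1+b).$$

Hence $b$ stays bounded as $s\to0$. This gives $\zeta h'\in H^{-1/2}$, and so $\zeta h\in H^{1/2}$. ∎

### 5.2 The example

**Lemma 5.2.** *There is a smooth planar domain whose body has a straight side with $\mathbf n=(0,-1)$ on which $\partial_2(\varphi_{(1,0)})_1$ does not vanish identically.*

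*Proof.* Let $\mathcal D$ be the disk of radius 3 about the origin. Let $\mathcal B_\varepsilon$ be a smooth closed convex body, symmetric about the $x_1$-axis, with

$$[-1,1]\times[-\varepsilon,\varepsilon]\subset\mathcal B_\varepsilon\subset[-1-\varepsilon,1+\varepsilon]\times[-\varepsilon,\varepsilon].$$

Take $\varphi_{(1,0)}$ for the domain $\mathcal D\setminus\mathcal B_\varepsilon$ and extend it by $(1,0)$ into the body. It has the form $(\partial_2\psi_\varepsilon,-\partial_1\psi_\varepsilon)$ with $\psi_\varepsilon\in H_0^2(\mathcal D)$. By symmetry, $\psi_\varepsilon$ is odd in $x_2$, so it equals $x_2$ in $\mathcal B_\varepsilon$.

Stokes flows minimize the Dirichlet integral, so the $\psi_\varepsilon$ are bounded in $H^2$. Let $\psi$ be a weak limit as $\varepsilon\to0$. It is odd in $x_2$ and biharmonic off $[-1,1]\times\{0\}$, and $\partial_2\psi=1$ on this segment.

Suppose that $\partial_2^2\psi_\varepsilon=0$ on $(-1,1)\times\{\varepsilon\}$, taken from the fluid side, for all small $\varepsilon$. Then $\psi_\varepsilon-x_2$ and its Laplacian vanish there, so its odd reflection across this side is biharmonic. In the limit, the odd function $\psi-x_2$ is biharmonic in $(-1,1)^2$.

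Thus $\Delta^2\psi\in H^{-2}(\mathcal D)$ is supported in the two points $(\pm1,0)$. Such a distribution is a combination of Dirac masses, and since it is odd in $x_2$, it vanishes. Hence $\psi=0$, a contradiction. ∎

**Theorem 5.3.** *Let $\nu>0$, $D_0>0$, $0\le\alpha<2$, and unit vectors $e_l,e_d\in\mathbb R^2$ be given. There are a smooth planar domain, a straight slot $\Gamma_c$, and a segment $U=[-1,1]w$ such that, with $g=0$, the following hold.*

*(i) $D_*<D_0$, and all admissible pairs are non-singular.*

*(ii) Problem (P) has no local solution, and hence no global solution.*

*(iii) Every $\bar u=hw\in U_{ad}$ with $|h|=1$ a.e. on $\Gamma_c$ satisfies (3.1a), (3.1b) and (3.2) with $\xi_0=1$, $\xi=0$. It is a strict local minimizer with respect to the $L^\infty$-norm of the control.*

*Proof.* Take the domain of Lemma 5.2. Put the origin at an interior point of the straight side where the linear form $\ell(e)=\partial_2(\varphi_e)_1(0)$ is not the zero form. The whole configuration can be rotated at the end, so we are free to choose $e_l$. As $\alpha<2$, there are unit vectors $e_l$ and $w$ close to $(0,1)$ with

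$$w_1w_2\,\ell(e_l)<0,\qquad c:=\frac\alpha2-w_2\,(w\cdot e_l)<0.$$

Let $\Gamma_c=(-\varepsilon,\varepsilon)\times\{0\}$ with $\varepsilon$ small. The constants below do not depend on $\varepsilon$.

(i) For $u\in U_{ad}$ we have $\|Su\|_X\le C\varepsilon^{1/4}$. If $y=Su+v$ is any associated state, (2.3) gives

$$\nu\|\nabla v\|_{L^2}^2=\int_\Omega(y\cdot\nabla)v\cdot Su\le C\varepsilon^{1/4}\|\nabla v\|_{L^2}\big(\|\nabla v\|_{L^2}+\varepsilon^{1/4}\big).$$

Hence all states satisfy $\|y\|_X\le C\varepsilon^{1/4}$. So $E_y$ is close to the identity, and $D_*\to0$ as $\varepsilon\to0$.

(ii) Suppose that $(\bar y,hw)$ is a local solution. By (i) and Theorem 3.3, it has a multiplier with $\xi_0=1$ and $\xi=0$ that satisfies (3.8). From $\lambda=\varphi_{e_l}+T((D\lambda)\bar y)$ we get

$$\|\lambda-\varphi_{e_l}\|_{W^{2,4}}\le C\varepsilon^{1/4}\|\lambda\|_{C^1}. \tag{5.4}$$

Thus $\lambda$ is close to $\varphi_{e_l}$ in $C^1$. For small $\varepsilon$, independently of the solution, $w_1w_2\,\partial_2\lambda_1<0$ on all of $\Gamma_c$. Theorem 5.1 gives $h\in H^{1/2}_{loc}(-\varepsilon,\varepsilon)$.

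On the other hand, $H(x,kw)=ck^2+\sigma(x)k$, with $\sigma=w\cdot\tau$, is strictly concave in $k$. So (3.8) forces $h=\pm1$ a.e. An integer-valued $H^{1/2}$ function on an interval is constant [5]. This contradicts $\int h=0$.

(iii) Equation (3.1a) with $e=e_l$ is solvable by a Neumann series, and (5.4) holds. In particular, $\sigma$ is Hölder continuous on the slot with a seminorm bounded uniformly in $h$ and $\varepsilon$. Choose the constant in $\pi$ such that $\sigma(0)=0$. Then $|\sigma|\le|c|$ on a short slot.

For $u=kw\in U_{ad}$ put $q=|k-h|$. Since $k=h(1-q)$,

$$H(x,u)-H(x,\bar u)\ge|c|\,q(2-q)-|c|\,q=|c|\,q(1-q). \tag{5.5}$$

Applying this along the segment from $\bar u$ to $u$ gives (3.2).

Let $y$ be a state for $u$, and put $z=y-\bar y$. Then $z=S(u-\bar u)+B(y,z)+B(z,\bar y)$. By (2.1), the last two terms have $L^2$-norm at most $C\varepsilon^{1/4}\|z\|_{L^2}$. Hence $\|z\|_{L^2}\le C\|q\|_{L^2}$. Now (2.4) gives

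$$J(y,u)-J(\bar y,\bar u)=\int_{\Gamma_c}\big(H(x,u)-H(x,\bar u)\big)-\frac12\int_\Omega z\cdot(D\lambda)z\ge\big(|c|-C\|q\|_{L^\infty}\big)\|q\|_{L^1}.$$

The right side is positive when $q\ne0$ is small in $L^\infty$. ∎

The controls in (iii) form an uncountable set. All of them solve the optimality system of [17, Theorem 3.2], and the proof of (ii) shows that none of them satisfies (3.1c). Theorem 3.3 is therefore strictly stronger than that theorem, even under its hypotheses.

By (5.5), the control constraint is also uniformly strongly active at these controls. The critical cone of [17, Theorem 5.1] is then trivial for a small activity threshold, so the second-order condition stated there holds. By (ii), the $L^\infty$-neighborhood in its conclusion cannot be replaced by an $L^2$-neighborhood.
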